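\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{assum}{Assumption}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eop}{\hfill$\blacksquare$}

\begin{document}

\title{A Sharp Wind Threshold for Exact Finite-Time Tracking of a Body-Fixed Point of a Thrust-Limited Quadrotor UAV}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines which points of a quadrotor can track a trajectory exactly, after a finite time, in a wind that is only known to be bounded. The vehicle is a rigid body with directly commanded thrust and torque, prescribed thrust limits, and no prescribed torque limit or heading. To every body-fixed point we attach an explicit number $\delta^*$. For each $\bar\delta\in(0,\delta^*)$, one initial maneuver followed by an analytic static feedback makes that point an exact double integrator for all measurable acceleration commands of norm at most $\bar\delta$. Torque and angular velocity stay bounded, and the command is never differentiated or assumed slow. Finite-time tracking from every initial state follows when the bounds on the wind and reference accelerations sum to less than $\delta^*$. When the sum exceeds $\delta^*$, no causal controller can guarantee it. The threshold is zero on the thrust axis and on the perpendicular plane through the center of mass. It is positive at all other points, including those below the center of mass. At these points, any positive torque limit suffices for a small enough sum.
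\end{abstract}

\section{Introduction}

\IEEEPARstart{P}{osition} controllers for quadrotor Unmanned Aerial Vehicles (UAVs) are usually designed as if the vehicle were a point mass. An outer loop computes a virtual acceleration, and an inner loop turns the thrust axis to deliver it. The mismatch is handled by making the inner loop much faster \cite{bertrand}, or by feeding forward two derivatives of the virtual acceleration \cite{lee}. Neither method suits the exact rejection of a wind that is merely bounded, because the virtual acceleration must then be able to jump. Ali, Hashim, and Jayasiri \cite{ali} sought a singularity-free controller with finite-time position tracking in such a wind and no time-scale separation. Remark \ref{rem:com} shows that no causal controller achieves this at the center of mass, so their theorem cannot hold for the full disturbance class they assume. This leaves the question of whether it can be achieved at another point of the airframe, and in how strong a wind.

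Existing results give approximate tracking or restrict the external signals. Bounded disturbances lead to ultimately bounded errors in \cite{lee}. The finite-time observer of \cite{wang} is exact for constant disturbances and approximate for time-varying ones. Global asymptotic tracking with saturated inputs is obtained in \cite{martins} by filtering the virtual control twice. Willebeek-LeMair and Woolsey \cite{willebeek} show that the center of mass cannot reproduce all point-mass trajectories, and they recover these trajectories up to a nonzero error. Shifting the controlled output is a classical device for underactuated vehicles \cite{martin,aguiar}. The closest work is that of Nguyen, Ha, and Lee \cite{nguyen} on a tool fixed to a quadrotor. They show that the acceleration of the tool tip can be assigned when the tip is strictly above or below the center of mass. They also obtain a necessary condition for internal stability, namely that the tip be above, and they add a stabilizing action to prevent finite escape. We use their inversion. Our problem is to keep the internal motion bounded, and the thrust within its limits, against every command or wind of a given amplitude.

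\paragraph*{Contributions}
We solve this problem for every body-fixed point and every inertia matrix, apart from equality at the threshold $\delta^*$ defined in \eqref{eq:threshold}.
\begin{enumerate}
\item For command amplitudes below $\delta^*$, the point becomes an exact double integrator after one initial maneuver (Theorem \ref{thm:exact}). Any outer loop that respects the amplitude bound can then be used unchanged, however fast or discontinuous it is.
\item If the bounds on the wind and reference accelerations sum to less than $\delta^*$, a sliding mode outer loop gives finite-time tracking from every initial state (Theorem \ref{thm:track}).
\item Above $\delta^*$, both objectives are impossible for every causal controller, even one that measures the present wind and has unlimited torque (Theorem \ref{thm:converse}).
\item Wherever $\delta^*>0$, any positive torque limit suffices for some positive amplitude (Theorem \ref{thm:small}).
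\end{enumerate}
As in \cite{ali}, thrust and torque are commanded directly. The heading is not available as a further output, because the vehicle keeps turning about the line that joins the point to the center of mass. No state of rest is stabilized, which is how points below the center of mass become usable. The torque needed near $\delta^*$ is finite but may be large.

\paragraph*{Organization}
Section \ref{sec:prelim} fixes the notation, and Section \ref{sec:problem} states the problem and the threshold. Section \ref{sec:synthesis} contains the controller and the theorems. Section \ref{sec:numbers} evaluates the threshold, and Section \ref{sec:conclusion} concludes.

\section{Preliminaries and Math Notations}\label{sec:prelim}

The Euclidean norm and the induced matrix norm are written $\|\cdot\|$, the unit sphere of $\mathbb{R}^3$ is $\mathrm{S}^2$, and $a_+=\max\{a,0\}$. The skew-symmetric matrix $[x]_\times$ satisfies $[x]_\times y=x\times y$. The inertial vector $z=[0,0,1]^\top$ points down, and $x_z=z^\top x$. The attitude $R\in\mathbb{SO}(3)$ maps body coordinates to inertial coordinates, so it equals $R(Q)^\top$ in the quaternion notation of \cite{ali}. Relations that involve measurable signals hold almost everywhere.

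For $\epsilon>0$, define the following analytic functions of $(p,q)\in\mathbb{R}^2$:
\begin{equation}
S=\sqrt{p^2+q^2+\epsilon^2},\qquad D=S-p>0,\qquad f=2\arctan\frac{q}{D+\epsilon}.\label{eq:SDf}
\end{equation}
From $q^2+\epsilon^2=D(S+p)$ we get $(D+\epsilon)^2+q^2=2D(S+\epsilon)$ and $q^2-p(D+\epsilon)=(D-\epsilon)(S+\epsilon)$. Therefore
\begin{equation}
(q\partial_p-p\partial_q)D=-q,\qquad
(q\partial_p-p\partial_q)f=2\,\frac{q^2-p(D+\epsilon)}{(D+\epsilon)^2+q^2}=\frac{D-\epsilon}{D}.\label{eq:identity}
\end{equation}

\section{Problem Formulation}\label{sec:problem}

Let $P$ and $V$ be the position and velocity of the center of mass, $\Omega$ the body angular velocity, and $b=Rz$ the thrust axis. The model is that of \cite{ali}:
\begin{align}
\text{Translation:}\quad&\dot P=V,\qquad \dot V=gz-ub+d,\label{eq:trans}\\
\text{Attitude:}\quad&\dot R=R[\Omega]_\times,\qquad J\dot\Omega=-\Omega\times J\Omega+\Gamma.\label{eq:att}
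\end{align}
Here $u=\mathcal{T}/m$ and $d=F_d/m$ are the thrust and the wind force per unit mass, and $\Gamma$ is the torque. The output is the position
\[
Y=P+R\rho
\]
of the point with constant body coordinates $\rho\in\mathbb{R}^3$. Its reference is $Y_d$.

\begin{assum}\label{assum}
The vehicle and the external signals satisfy the following conditions.
\begin{itemize}
\item[A1.] The matrix $J$ is constant, symmetric, and positive definite. The thrust is measurable with $u\in[u_-,u_+]$, where $0\le u_-<g<u_+<\infty$. The torque is locally integrable.
\item[A2.] The reference has a Lipschitz velocity, with $\|\ddot Y_d\|\le\delta_r$.
\item[A3.] The wind is measurable, with $\|d\|\le\delta_w$.
\end{itemize}
\end{assum}

Put $\delta=\delta_r+\delta_w$. A controller achieves \emph{finite-time tracking} from an initial state if, for all signals allowed by A2 and A3, every closed-loop motion satisfies $Y(t)=Y_d(t)$ for all sufficiently large $t$.

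For the impossibility results, we fix the initial state and identify a controller with its nonempty set of closed-loop motions on $[0,\infty)$. A motion consists of the external signals, the inputs, and the state. The controller is \emph{causal} if it has two properties:
\begin{itemize}
\item[C1.] The restriction of a motion to $[0,t]$ extends to a motion under every admissible continuation of the external signals.
\item[C2.] A trajectory that agrees on each $[0,t]$ with some motion is itself a motion.
\end{itemize}
This covers all nonanticipative maps from signals to inputs, and all feedback laws with forward complete Carath\'eodory or Filippov solutions. The controller may know the past and present values of $d$ and $\ddot Y_d$, but not their future.

\subsection{Errors and Error Dynamics}

Write $\rho=-\ell r$, with $r\in\mathrm{S}^2$, $r^\top z=\cos\alpha$, $\alpha\in[0,\pi/2]$, and $|\ell|=\|\rho\|$. If $\rho^\top z=0$, including $\rho=0$, take $\alpha=\pi/2$ and $\ell\ge0$. Otherwise the point lies above the center of mass for $\ell>0$ and below it for $\ell<0$. We call the point \emph{oblique} if $0<\alpha<\pi/2$. Define
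\begin{equation}
n=Rr,\quad \Pi=\mathbb{I}_3-nn^\top,\quad \omega=R\Omega,\quad \nu=\omega^\top n,\quad N=gn_z+\ell\|\dot n\|^2.\label{eq:defs}
\end{equation}
Then $b^\top n=\cos\alpha$, $\dot n=\omega\times n$, and $\omega=n\times\dot n+\nu n$. Since $Y=P-\ell n$, the error $e=Y-Y_d$ obeys
\[
\ddot e=gz+w-ub-\ell\ddot n,\qquad w=d-\ddot Y_d,\qquad\|w\|\le\delta.
\]
Exact tracking therefore requires
\begin{equation}
\ell\ddot n=gz+w-ub.\label{eq:pendulum}
\end{equation}
Since $n^\top\ddot n=-\|\dot n\|^2$, the component of \eqref{eq:pendulum} along $n$ is
\begin{equation}
u\cos\alpha=N+w^\top n.\label{eq:normal}
\end{equation}

Let $\mathcal{N}=[0,\infty)$ if $\ell>0$, and $\mathcal{N}=[0,g]$ otherwise. The threshold is
\begin{align}
\delta^*&=\max_{N\in\mathcal{N}}\ \min\big\{N-u_-\cos\alpha,\ \ u_+\cos\alpha-N,\ \ h(N)\big\},\label{eq:threshold}\\
h(N)&=N\sin\alpha-\cos\alpha\sqrt{(g^2-N^2)_+}.\nonumber
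\end{align}
At $N=g\cos\alpha$ the minimum is zero, so $\delta^*\ge0$. For an oblique point, a slightly larger $N$ makes all three entries positive. For $\alpha=0$ we have $h\le0$, and for $\alpha=\pi/2$ the second entry is nonpositive. Hence $\delta^*>0$ exactly at the oblique points.

\begin{rem}
Equation \eqref{eq:pendulum} describes a spherical pendulum with pivot $Y$, bob $P$, and load $N$. Because the thrust is inclined to the arm, it exerts a side force of magnitude $(N+w^\top n)\tan\alpha$. Turning the vehicle about the arm steers this force without moving $Y$. The first two entries of \eqref{eq:threshold} are the thrust margins in \eqref{eq:normal}. The third is the wind that the side force can overcome at load $N$.
\end{rem}

\section{Control Synthesis}\label{sec:synthesis}

We first give the translational and attitude laws and analyze the closed loop. We then prove that the threshold cannot be improved, and finally treat small torques. In Sections \ref{sub:trans}--\ref{sub:stab}, the point is oblique and $0<\bar\delta<\delta^*$.

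\subsection{Control design for translation dynamics}\label{sub:trans}

Let $\F\in\mathbb{R}^3$ be a virtual acceleration and $\Psi\in\mathbb{R}$ an auxiliary input. Set
\begin{align}
u&=\frac{N-\F^\top n}{\cos\alpha},\label{eq:thrust}\\
\Gamma&=\Omega\times J\Omega+JR^\top\Big(\frac1\ell\,n\times(gz-\F-ub)+\nu\dot n+\Psi n\Big).\label{eq:torque}
\end{align}
The following lemma is the tool-tip inversion of \cite{nguyen} in our coordinates.

\begin{lem}\label{lem:inv}
Under \eqref{eq:thrust} and \eqref{eq:torque},
\begin{equation}
\ell\ddot n=gz-\F-ub,\qquad\dot\nu=\Psi,\qquad\ddot Y=\F+d.\label{eq:inv}
\end{equation}
\end{lem}
\textbf{Proof}. Let $A=(gz-\F-ub)/\ell$. Then $\dot\omega=R\dot\Omega=n\times A+\nu\dot n+\Psi n$, so $\dot\nu=\dot\omega^\top n=\Psi$. Moreover,
\[
\ddot n=\dot\omega\times n+\omega\times\dot n=(\Pi A+\nu\,\dot n\times n)+(-\|\dot n\|^2n+\nu\,n\times\dot n)=\Pi A-\|\dot n\|^2n.
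\]
By \eqref{eq:thrust}, $n^\top A=-\|\dot n\|^2$. Thus $\ddot n=A$, and $\ddot Y=\dot V-\ell A=\F+d$.\eop

For tracking with $\delta<\bar\delta$, we use a continuously differentiable sliding variable of the nonsingular terminal type \cite{feng}:
\begin{equation}
s=\|\dot e\|\dot e+ke,\qquad \F=-\bar\delta\,\frac{s}{\|s\|},\qquad k=\frac{\bar\delta-\delta}{4}.\label{eq:outer}
\end{equation}
At $s=0$ we allow any $\|\F\|\le\bar\delta$, and solutions are those of the resulting differential inclusion \cite{filippov}.

\subsection{Control design for attitude dynamics}

Since $\bar\delta<\delta^*$, continuity gives $N_*\in\mathcal{N}$ with $N_*\ne g$ and
\begin{equation}
u_-\cos\alpha+\bar\delta<N_*<u_+\cos\alpha-\bar\delta,\qquad h(N_*)>\bar\delta.\label{eq:Nstar}
\end{equation}
A load below $g$ is obtained by holding the arm at a tilt, and a load above $g$ by swinging it on a cone. Accordingly, let
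\[
(\zeta,\omega_0)=\begin{cases}(N_*/g,\ 0)&\text{if }N_*<g,\\ (g/N_*,\ \sqrt{N_*/\ell})&\text{if }N_*>g.\end{cases}
\]
The second case occurs only for $\ell>0$, and $0<\zeta<1$ in both cases. Fix $k_0>0$. Define a desired velocity field on the sphere and the corresponding velocity error:
\begin{equation}
X(n)=\omega_0\,z\times n-k_0(n_z-\zeta)\Pi z,\qquad\sigma=\ell\big(\dot n-X(n)\big).\label{eq:sigma}
\end{equation}
The vectors $\xi_1=\Pi b/\sin\alpha$, $\xi_2=n\times\xi_1$, and $n$ form a body-fixed orthonormal frame, with
\begin{equation}
\dot\xi_1=\nu\xi_2-(\dot n^\top\xi_1)n,\qquad\dot\xi_2=-\nu\xi_1-(\dot n^\top\xi_2)n.\label{eq:frame}
\end{equation}
Put $p=\sigma^\top\xi_1$ and $q=\sigma^\top\xi_2$ in \eqref{eq:SDf}. Since $\sigma\perp n$, we have $p^2+q^2=\|\sigma\|^2$. The auxiliary input is
\begin{equation}
\Psi=-\kappa(\nu-\lambda D),\qquad D=\sqrt{\|\sigma\|^2+\epsilon^2}-\sigma^\top\xi_1,\label{eq:Psi}
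\end{equation}
with positive gains $\epsilon,\lambda,\kappa$.

\begin{rem}
The relation $\nu=\lambda D$ is a nonuniform rotation of the kind studied by Adler \cite{adler}. The vehicle lingers where the side force $-u\sin\alpha\,\xi_1$ opposes $\sigma$, and it passes quickly through the other directions. The law \eqref{eq:thrust}, \eqref{eq:torque}, \eqref{eq:Psi} is static, analytic on all of $\mathbb{SO}(3)\times\mathbb{R}^3$, and affine in $\F$. It uses no desired attitude, and it takes the same value at the quaternions $Q$ and $-Q$.
\end{rem}

Arbitrary initial states are handled by one preliminary maneuver.

\begin{lem}\label{lem:entry}
There is an absolute constant $C_0$ with the following property. For any $M_0,\tau>0$, system \eqref{eq:att} can be steered from any state to any $(R_*,\Omega_*)$ in time at most $\|J\|\|\Omega(0)\|/M_0+\tau$, with
\[
\|\Gamma\|\le\max\big\{M_0,\ C_0\|J\|(\tau^{-1}+\|\Omega_*\|)^2\big\}.
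\]
\end{lem}
\textbf{Proof}. The torque $\Gamma=-M_0J\Omega/\|J\Omega\|$ decreases $\|J\Omega\|$ at rate $M_0$, so it brings the body to rest at some attitude $R_1$. Write $R_*=R_1\exp([\vartheta]_\times)$ with $\|\vartheta\|\le\pi$. Let $\theta$ run from $0$ to $1$ at rate $1/\tau$, and apply the torque that \eqref{eq:att} assigns to
\[
R=R_1\exp\big((3\theta^2-2\theta^3)[\vartheta]_\times\big)\exp\big(\tau(\theta^3-\theta^2)[\Omega_*]_\times\big).
\]
This path joins $(R_1,0)$ to $(R_*,\Omega_*)$. Differentiation gives $\|\dot\Omega\|+\|\Omega\|^2\le C_0(\tau^{-1}+\|\Omega_*\|)^2$.\eop

\subsection{Overall stability analysis}\label{sub:stab}

\begin{thm}[Exact double integrator]\label{thm:exact}
Let A1 hold, let $\rho$ be oblique, and let $0<\bar\delta<\delta^*$. There are gains and a nonempty compact set $\mathcal{A}\subset\mathbb{SO}(3)\times\mathbb{R}^3$ with the following properties.
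\begin{itemize}
\item[(i)] For every measurable command with $\|\F(t)\|\le\bar\delta$, the law \eqref{eq:thrust}, \eqref{eq:torque}, \eqref{eq:Psi} keeps $\mathcal{A}$ forward invariant. On $\mathcal{A}$,
\[
\ddot Y=\F+d,\qquad u_-<u<u_+.
\]
\item[(ii)] From any initial state, the maneuver of Lemma \ref{lem:entry}, with $u=g$, reaches $\mathcal{A}$ at a time $t_0\le\|\rho\|\|\Omega(0)\|/g+\sqrt{\|\rho\|/g}$.
\item[(iii)] In both phases $\|\Gamma\|\le C\|J\|/\|\rho\|$, where $C$ depends only on $g$, $u_\pm$, $\alpha$, $\bar\delta$, and the sign of $\ell$.
\end{itemize}
\end{thm}

\textbf{Proof}. \emph{Step 1: a region where the side force dominates.} By \eqref{eq:inv} and \eqref{eq:sigma},
\begin{equation}
\Pi\dot\sigma=B-\Pi\F-u\sin\alpha\,\xi_1,\qquad B=\Pi\big(gz-\ell X'(n)\dot n\big),\label{eq:sigmadot}
\end{equation}
where $X'$ is the Jacobian of $X$. Both $B$ and $N$ are continuous functions of $(n,\sigma)$. On the circle $\{n_z=\zeta,\ \sigma=0\}$ we have $\dot n=\omega_0z\times n$ and $X'(n)\dot n=-\omega_0^2(n-\zeta z)$. Hence, on this circle,
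\[
N=g\zeta+\ell\omega_0^2(1-\zeta^2)=N_*,\qquad
\|B\|=|g-\ell\omega_0^2\zeta|\sqrt{1-\zeta^2}=\sqrt{(g^2-N_*^2)_+}.
\]
Let $\gamma=(h(N_*)-\bar\delta)/(2\cos\alpha)>0$. By \eqref{eq:Nstar} and compactness of the circle, there are $a_1\in(0,1-\zeta)$ and $a_2>0$ such that
\begin{equation}
u_-\cos\alpha+\bar\delta<N<u_+\cos\alpha-\bar\delta,\qquad
\|B\|+\frac{\bar\delta-N\sin\alpha}{\cos\alpha}\le-\gamma\label{eq:U}
\end{equation}
on $\mathcal{U}=\{|n_z-\zeta|\le a_1,\ \|\sigma\|\le a_2\}$. We decrease $a_2$ so that also
\begin{equation}
a_2<|\ell|k_0a_1\big(1-(\zeta+a_1)^2\big).\label{eq:a2}
\end{equation}
By \eqref{eq:thrust} and \eqref{eq:U}, we have $u_-<u<u_+$ on $\mathcal{U}$. Thus $\|\Pi\dot\sigma\|\le C_1$ on $\mathcal{U}$, with $C_1$ independent of $\epsilon,\lambda,\kappa$.

Since $p=S-D\ge\|\sigma\|-D$ and $0\le u\le u_+$, equations \eqref{eq:thrust} and \eqref{eq:sigmadot} give
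\[
\sigma^\top\dot\sigma\le\sigma^\top B-N\tan\alpha\,\|\sigma\|+\F^\top\big(\tan\alpha\,\|\sigma\|n-\sigma\big)+u_+D.
\]
The vector in parentheses has norm $\|\sigma\|/\cos\alpha$. By \eqref{eq:U},
\begin{equation}
\sigma^\top\dot\sigma\le-\gamma\|\sigma\|+u_+D\qquad\text{on }\mathcal{U}.\label{eq:deficit}
\end{equation}

\emph{Step 2: cancelling the term $u_+D$.} Put $\epsilon=\gamma a_2/(12u_+)$ and $\tilde\nu=\nu/\lambda-D$. Let $C_2>0$ bound both $|D-\epsilon|/D$ and $C_1\|\nabla f\|$ on the disc $p^2+q^2\le a_2^2$. By \eqref{eq:frame},
\[
\dot p=\nu q+\xi_1^\top\dot\sigma,\qquad\dot q=-\nu p+\xi_2^\top\dot\sigma.
\]
Using \eqref{eq:identity}, $\nu=\lambda(D+\tilde\nu)$, and $\|\nabla D\|\le2$, we obtain on $\mathcal{U}$
\begin{equation}
\frac{\dot f}{\lambda}\ge D-\epsilon-C_2|\tilde\nu|-\frac{C_2}{\lambda},\qquad|\dot D|\le a_2|\nu|+2C_1.\label{eq:fdot}
\end{equation}
Choose, in this order,
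\begin{equation}
a_3=\frac{\epsilon}{C_2},\qquad\lambda\ge\max\Big\{\frac{C_2}{\epsilon},\frac{8\pi u_+}{a_2^2}\Big\},\qquad
\kappa>\frac{\lambda a_2(2a_2+\epsilon+a_3)+2C_1}{a_3}.\label{eq:gains}
\end{equation}
Define
\[
\mathcal{L}=\frac12\|\sigma\|^2-\frac{u_+}{\lambda}f.
\]
Since $|f|<\pi$, the function $\mathcal{L}$ differs from $\frac12\|\sigma\|^2$ by at most $a_2^2/8$. From \eqref{eq:deficit}--\eqref{eq:gains},
\begin{equation}
\dot{\mathcal{L}}\le-\gamma\|\sigma\|+3u_+\epsilon=-\gamma\Big(\|\sigma\|-\frac{a_2}{4}\Big)\qquad\text{on }\mathcal{U}\cap\{|\tilde\nu|\le a_3\}.\label{eq:Ldot}
\end{equation}

\emph{Step 3: invariance.} Let
\[
\mathcal{A}=\big\{(R,\Omega):\ |n_z-\zeta|\le a_1,\ \ \mathcal{L}\le a_2^2/4,\ \ |\tilde\nu|\le a_3\big\}.
\]
On $\mathcal{A}$ we have $\|\sigma\|^2\le3a_2^2/4$ and $|\nu|\le\lambda(2a_2+\epsilon+a_3)$. So $\mathcal{A}$ is compact and lies in $\mathcal{U}$. It contains the states with $n_z=\zeta$, $\sigma=0$, and $\nu=\lambda\epsilon$. We check its three faces.
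\begin{itemize}
\item Where $|n_z-\zeta|=a_1$, the equation $\dot n_z=-k_0(n_z-\zeta)(1-n_z^2)+\sigma_z/\ell$ and \eqref{eq:a2} show that $|n_z-\zeta|$ has a negative derivative.
\item Where $\mathcal{L}=a_2^2/4$, we have $\|\sigma\|\ge a_2/2$, so $\dot{\mathcal{L}}<0$ by \eqref{eq:Ldot}.
\item Where $|\tilde\nu|=a_3$, the equation $\dot{\tilde\nu}=-\kappa\tilde\nu-\dot D$, with \eqref{eq:fdot} and \eqref{eq:gains}, shows that $|\tilde\nu|$ has a negative derivative.
\end{itemize}
These strict inequalities hold for all $\|\F\|\le\bar\delta$. By continuity and compactness, they hold in a neighborhood of each face. Hence no solution leaves $\mathcal{A}$, and solutions in $\mathcal{A}$ exist for all time. Together with Lemma \ref{lem:inv}, this proves (i).

\emph{Step 4: entry and torque.} Carry out the design for $|\ell|=1$ and $k_0=\sqrt g$. No choice above involves $J$. For general $\ell$ of the same sign, replace $t$ by $t/\sqrt{|\ell|}$. The resulting law has the same form, with $\omega_0,k_0,\kappa$ divided by $\sqrt{|\ell|}$, with $\epsilon$ multiplied by $\sqrt{|\ell|}$, and with $\lambda$ divided by $|\ell|$. Both $\|\dot\Omega\|$ and $\|\Omega\|^2$ scale as $1/|\ell|$, which gives (iii) on $\mathcal{A}$. Finally, apply Lemma \ref{lem:entry} with a target in $\mathcal{A}$, $M_0=g\|J\|/|\ell|$, and $\tau=\sqrt{|\ell|/g}$. This gives (ii) and the rest of (iii).\eop

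The gains depend on the outer loop only through its amplitude $\bar\delta$. No relation between the bandwidths of the translational and attitude laws is required.

\begin{thm}[Finite-time tracking]\label{thm:track}
Let Assumption \ref{assum} hold with $\delta<\delta^*$, and choose $\bar\delta\in(\delta,\delta^*)$. The controller of Theorem \ref{thm:exact} with the command \eqref{eq:outer} achieves finite-time tracking from every initial state, with admissible thrust and bounded torque and angular velocity. More precisely,
\[
Y(t)=Y_d(t)\qquad\text{for all}\quad t\ge t_0+\frac{36\,W(t_0)^{1/3}}{\bar\delta-\delta},
\]
where $W=\frac13\|\dot e\|^3+k\,e^\top\dot e+\frac43(k\|e\|)^{3/2}$. The controller uses neither $d$ nor $\ddot Y_d$.
\end{thm}

\textbf{Proof}. For $t\ge t_0$ the error obeys $\ddot e=\F+w$. With \eqref{eq:outer}, this inclusion is measurable in time, upper semicontinuous in the state, and has compact convex values and linear growth. Its solutions therefore exist for all time \cite{filippov}. Along each of them, $\F=\ddot e-w$ is measurable and bounded by $\bar\delta$, so Theorem \ref{thm:exact} applies.

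Define $x$ by $\|x\|x=ke$, and put $Z^2=\|\dot e+x\|^2+\|x\|^2$. We have $\|x\|^2\|\dot e\|\le\frac16\|\dot e\|^3+\|x\|^3$, $\|x\|\le Z$, and $\|\dot e\|\le\sqrt2Z$. Hence
\[
\tfrac16\|\dot e\|^3+\tfrac13\|x\|^3\le W\le4Z^3.
\]
The function $W$ is continuously differentiable, with $\nabla_{\dot e}W=s$ and $\nabla_eW=k(\dot e+2x)$. Consequently,
\[
\dot W\le k\big(\|\dot e+x\|^2-\|x\|^2\big)-4k\|s\|.
\]
Since $s=\|\dot e\|\dot e+\|x\|x$,
\[
s^\top(\dot e+x)=\tfrac12\big(\|\dot e\|+\|x\|\big)\Big(\|\dot e+x\|^2+(\|\dot e\|-\|x\|)^2\Big)\ge\tfrac12\|\dot e+x\|^3.
\]
Thus $\|s\|\ge\frac12\|\dot e+x\|^2$, and $\dot W\le-kZ^2\le-\frac k3W^{2/3}$. It follows that $W^{1/3}$ decreases at rate at least $k/9$ until it vanishes, and it then stays at zero.\eop

\subsection{Sharpness of the threshold}

\begin{thm}[Converse]\label{thm:converse}
Let Assumption \ref{assum} hold, and fix any $\rho\in\mathbb{R}^3$ and any initial state. Suppose that a causal controller either
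\begin{itemize}
\item[(a)] achieves finite-time tracking, or
\item[(b)] gives $\ddot Y=\F$ for almost all sufficiently large $t$, when $d=0$, for every measurable command with $\|\F\|\le\delta$.
\end{itemize}
Then $\delta\le\delta^*$. If also $\|\Gamma\|\le M$ along all motions, then $M\|\rho\|\ge\delta/\|J^{-1}\|$.
\end{thm}

The last inequality shows that the order $1/\|\rho\|$ in Theorem \ref{thm:exact}(iii) is optimal.

\textbf{Proof}. We may assume $\delta>0$. Let $w$ range over the measurable signals with $\|w\|\le\delta$. In case (a), take $d=(\delta_w/\delta)w$ and $\ddot Y_d=-(\delta_r/\delta)w$. In case (b), take $\F=-w$. In both cases, every motion eventually satisfies \eqref{eq:pendulum}.

\emph{Step 1: a history after which \eqref{eq:pendulum} cannot fail.} There are a motion and a time $t_1$ such that every motion agreeing with it on $[0,t_1]$ satisfies \eqref{eq:pendulum} on $[t_1,\infty)$. Otherwise, every finite history could be prolonged by at least one time unit so that \eqref{eq:pendulum} fails on a set of positive measure in the new part. Repeating this and using C2 would give a motion that violates \eqref{eq:pendulum} at arbitrarily late times. From now on, we consider only continuations of this history, at times $t\ge t_1$.

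\emph{Step 2: the torque bound.} Take a unit vector $j\perp b(t_1)$, and use C1 to continue with $w\equiv\delta j$ and with $w\equiv-\delta j$. By \eqref{eq:att}, $\ddot n$ equals $R\big((J^{-1}\Gamma)\times r\big)$ plus a continuous function of the state. Take the $j$ component of \eqref{eq:pendulum} along both continuations, subtract, and let $t\downarrow t_1$. Since $u\,j^\top b\to0$, we obtain $2\delta\le2|\ell|\|J^{-1}\|M$.

\emph{Step 3: a state constraint.} At any time $t$ of any continuation, the signal may switch to either constant value $\pm\delta n(t)$. By \eqref{eq:normal} and continuity of $N$ and $n$,
\[
u_-\cos\alpha+\delta\le N(t)\le u_+\cos\alpha-\delta.
\]
This forces $\cos\alpha>0$, and hence $\ell\ne0$. Also $N>0$, and $N\le g$ if $\ell<0$. So $N(t)$ lies in the nonempty compact interval
\[
I=\mathcal{N}\cap[u_-\cos\alpha+\delta,\ u_+\cos\alpha-\delta].
\]
Put $v=\ell\dot n$. The pair $(n,v)$ stays in the compact set
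\[
\mathcal{K}=\big\{(n,v):\ \|n\|=1,\ v\perp n,\ gn_z+\|v\|^2/\ell\in I\big\}.
\]
Since $\|\dot v\|\le g+\delta+u_+$, it is Lipschitz in time, with one constant for all continuations.

Suppose now that $\delta>\delta^*$, and let $\bar N=\max I$. The first two entries of \eqref{eq:threshold} are at least $\delta$ at $\bar N$, so $h(\bar N)<\delta$. Equivalently,
\begin{equation}
\beta:=\frac{\delta-\bar N\sin\alpha}{\cos\alpha}>-\sqrt{(g^2-\bar N^2)_+}.\label{eq:beta}
\end{equation}

\emph{Step 4: a lower bound that does not involve the inputs.} By \eqref{eq:pendulum} and \eqref{eq:normal},
\[
\dot v=gz-Nn+\Pi w-u\Pi b,\qquad\|u\Pi b\|=(N+w^\top n)\tan\alpha.
\]
For a polynomial $G(n,v)$, put
\[
L_0G=(\nabla_nG)^\top v/\ell+(\nabla_vG)^\top(gz-Nn),\qquad p_G=\Pi\nabla_vG.
\]
Along every continuation,
\begin{equation}
\dot G\ge H_G(n,v,w):=L_0G+p_G^\top w-\|p_G\|(N+w^\top n)\tan\alpha.\label{eq:H}
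\end{equation}
Let $j\perp n$ be a unit vector with $p_G=\|p_G\|j$. On $\mathcal{K}$, the choice
\begin{equation}
w=\delta(j\cos\alpha-n\sin\alpha)\qquad\text{gives}\qquad H_G\ge L_0G+\beta\|p_G\|.\label{eq:wind}
\end{equation}

\emph{Step 5: a function that the wind can increase.} We construct $c>0$ and polynomials $G_j$, with coefficients continuous in $j\in\mathrm{S}^2$, that have the following property. At each point of $\mathcal{K}$ there is a unit vector $j\perp n$ with
\begin{equation}
G_j=\max_{i\in\mathrm{S}^2}G_i,\qquad p_{G_j}=\|p_{G_j}\|j,\qquad L_0G_j+\beta\|p_{G_j}\|\ge2c.\label{eq:claim}
\end{equation}
Write $\chi=\|\Pi z\|$, so that $\chi^2+n_z^2=1$.

If $\beta\le0$, then \eqref{eq:beta} gives $\bar N^2+\beta^2<g^2$. Take $G_j=v_z$ for all $j$, and choose $j\perp n$ with $\Pi z=\chi j$. By the Cauchy--Schwarz inequality,
\[
L_0G_j+\beta\|p_{G_j}\|=g-Nn_z+\beta\chi\ge g-\sqrt{\bar N^2+\beta^2}>0.
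\]

If $\beta>0$, take a small $\mu>0$ with $\eta:=2\beta\mu/g\le1$, and set
\[
y=v+\mu\Pi z,\qquad G_j=\tfrac12\|v\|^2-\ell gn_z+\mu v_z+\eta\,j^\top y.
\]
Choose a unit vector $j\perp n$ with $y=\|y\|j$. It maximizes $G_j$, and $p_{G_j}=(\|y\|+\eta)j$. The operator $L_0$ annihilates the energy $\frac12\|v\|^2-\ell gn_z$ on $\mathcal{K}$, and at the point considered,
\[
L_0v_z=g\chi^2-n_z\|v\|^2/\ell,\qquad L_0(j^\top y)=gj_z-\mu n_z\,j^\top v/\ell.
\]
Let $C_3=(1+\max_{\mathcal{K}}\|v\|)/|\ell|$. Using $|j_z|\le\chi$, $\|v\|\le\|y\|+\mu$, and $\mu\chi^2-\eta\chi\ge-\eta^2/(4\mu)$, we find
\begin{align*}
L_0G_j+\beta\|p_{G_j}\|&\ge\beta\|y\|+\beta\eta+g(\mu\chi^2-\eta\chi)-\mu C_3(\|y\|+\mu)\\
&\ge(\beta-\mu C_3)\|y\|+\mu\big(\beta^2/g-\mu C_3\big).
\end{align*}
For small $\mu$, this has a positive lower bound. So \eqref{eq:claim} holds in both cases.

\emph{Step 6: the contradiction.} We use a stepwise strategy, as in positional differential games \cite{krasovskii}. At the times $t_1,t_1+\tau,t_1+2\tau,\dots$, choose $j$ by \eqref{eq:claim} and $w$ by \eqref{eq:wind}, and hold both until the next time. The function $H_{G_j}(n,v,w)$ is uniformly continuous on $\mathrm{S}^2\times\mathcal{K}\times\{\|w\|\le\delta\}$, and $(n,v)$ is uniformly Lipschitz in time. Hence, for one sufficiently small $\tau>0$, inequality \eqref{eq:H} gives $\dot G_j\ge c$ throughout every step. Since $j$ is a maximizer at the start of the step, $\max_iG_i$ increases by at least $c\tau$ per step. This is impossible, because $\max_iG_i$ is bounded on $\mathcal{K}$. Therefore $\delta\le\delta^*$.\eop

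\begin{rem}\label{rem:com}
At the center of mass, the thrust limits play no role. Step 1 does not use them, and \eqref{eq:pendulum} becomes $ub=gz+w$. By continuity of $b$, the vector $gz+w$ would be parallel to $b(t_1)$ for every constant $w$ with $\|w\|\le\delta$. This is false for $\delta>0$. So even for hovering with unlimited thrust, no causal controller rejects all winds in A3 in finite time at $\rho=0$ when $\delta_w>0$.
\end{rem}

\subsection{Operation with small torque}

The gains \eqref{eq:gains} may be large. For small amplitudes, a slow and nearly level turn is enough.

\begin{thm}[Any positive torque limit]\label{thm:small}
Let A1 hold, let $\rho$ be oblique, and let $M,\varepsilon>0$. There are $\bar\delta>0$, an analytic function $\Psi(R,\Omega)$ replacing \eqref{eq:Psi}, and a nonempty compact set $\mathcal{A}$ for which Theorem \ref{thm:exact}(i) holds, with
\[
\|\Gamma\|\le M,\qquad\|\Omega\|\le\varepsilon,\qquad\|b-z\|\le\varepsilon\qquad\text{on }\mathcal{A}.
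\]
The set $\mathcal{A}$ can be reached from every state in finite time with $\|\Gamma\|\le M$. Hence, under A2 and A3 with $\delta<\bar\delta$, finite-time tracking is achievable from every state within this torque limit.
\end{thm}

\textbf{Proof}. Use the coordinates $(x_1,x_2,x_3,x_4)=(z^\top\xi_1,\dot n^\top\xi_1,z^\top\xi_2,\dot n^\top\xi_2)$ on the region $n_z>0$, where $n_z=\sqrt{1-x_1^2-x_3^2}$. Put $\hat g=g/\ell$. For $\F=0$, equations \eqref{eq:inv} and \eqref{eq:frame} give $\dot\nu=\Psi$ and
\begin{align*}
\dot x_1&=\nu x_3-n_zx_2,&\dot x_2&=\nu x_4+\hat gx_1-(\hat gn_z+x_2^2+x_4^2)\tan\alpha,\\
\dot x_3&=-\nu x_1-n_zx_4,&\dot x_4&=-\nu x_2+\hat gx_3.
\end{align*}
Write $s_\phi=\sin\phi$ and $c_\phi=\cos\phi$. The point $x=(s_\phi,0,0,-\omega_1s_\phi)$, $\nu=\omega_1c_\phi$ is an equilibrium if
\[
\hat g(s_\phi-c_\phi\tan\alpha)=\omega_1^2s_\phi(c_\phi+s_\phi\tan\alpha).
\]
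For small $\omega_1$, the implicit function theorem gives a solution $\phi=\alpha+O(\omega_1^2)$. It is a steady turn with $\omega=\omega_1z$, $b^\top z=\cos(\phi-\alpha)$, $u=g+O(\omega_1^2)$, and $\|\Gamma\|\le\|J\|\omega_1^2$.

With $\nu$ regarded as the input, the linearization of the $x$ equations has the matrices
\[
A_1=\begin{bmatrix}0&-c_\phi&\omega_1c_\phi&0\\ \hat g(1+\tan\alpha\tan\phi)&0&0&\omega_1(c_\phi+2s_\phi\tan\alpha)\\ -\omega_1/c_\phi&0&0&-c_\phi\\ 0&-\omega_1c_\phi&\hat g&0\end{bmatrix},\qquad
B_1=-s_\phi\begin{bmatrix}0\\ \omega_1\\ 1\\ 0\end{bmatrix}.
\]
Let $\omega_1>0$ be small, and let a complex row vector $l$ satisfy $lA_1=\Lambda l$ and $lB_1=0$. Then $l_3=-\omega_1l_2$. Adding $\omega_1$ times the second column equation to the third gives $(\hat g-\omega_1^2c_\phi)l_4=0$, so $l_4=0$. The fourth column gives $2\omega_1(c_\phi+s_\phi\tan\alpha)l_2=0$, so $l_2=l_3=0$. The second column then gives $l_1=0$. By the Hautus test, the pair is controllable for either sign of $\ell$. It remains so after the integrator $\dot\nu=\Psi$ is added.

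Fix $\omega_1>0$ so small that the steady turn satisfies all the required bounds strictly and $4C_0\|J\|\omega_1^2\le M$. Choose $\Psi$ affine in $(x,\nu)$, zero at the equilibrium, and such that the linearization is Hurwitz. Let $\mathcal{A}$ be the set of states with $n_z>0$ whose coordinates lie in a small sublevel set of a quadratic Lyapunov function. For $\F=0$, the derivative of this function is negative on the boundary, and the required bounds are strict on $\mathcal{A}$. By compactness, both facts persist for all $\|\F\|\le\bar\delta$ when $\bar\delta$ is small. Lemma \ref{lem:entry}, with $M_0=M$ and $\tau=1/\omega_1$, reaches the steady turn. The proof of Theorem \ref{thm:track} then applies unchanged.\eop

\section{Numerical Results}\label{sec:numbers}

The values in this section are evaluations of \eqref{eq:threshold} for $u_-=0$. No simulation is involved. Table \ref{tab} shows how the threshold depends on the direction of $\rho$. The length of $\rho$ affects the required torque but not the threshold. For comparison, the wind and reference in the example of \cite{ali} have $\delta<0.22\ \mathrm{m/s^2}$, or about $0.022g$.

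\begin{table}[h]
\centering
\caption{Values of $\delta^*/g$ for $u_-=0$.}\label{tab}
\begin{tabular}{llcccccc}
\toprule
$u_+$&Point&$\alpha=0^\circ$&$15^\circ$&$30^\circ$&$45^\circ$&$60^\circ$&$90^\circ$\\
\midrule
$2g$&above&0&0.397&0.577&0.461&0.279&0\\
$2g$&below&0&0.259&0.500&0.461&0.279&0\\
$4g$&above&0&0.794&1.155&1.172&0.928&0\\
$4g$&below&0&0.259&0.500&0.707&0.866&0\\
\bottomrule
\end{tabular}
\end{table}

For an oblique point with $u_+\cos\alpha\ge g(1+\sin\alpha)$, the formula reduces to
\[
\delta^*=\frac{u_+\sin\alpha\cos\alpha}{1+\sin\alpha}\quad\text{(above)},\qquad\qquad\delta^*=g\sin\alpha\quad\text{(below)}.
\]
At an oblique point above the center of mass, any given bounds in A2 and A3 can therefore be handled with enough thrust and torque. Below the center of mass, no amount of thrust raises the threshold beyond $g\sin\alpha$.

Since $h(N)\le N\sin\alpha$, the first expression is an upper bound on $\delta^*$ in all cases. It is largest when $\sin^2\alpha+\sin\alpha=1$. With $\varphi=(1+\sqrt5)/2$ and $u_+\ge\varphi^{3/2}g\approx2.06g$, the largest threshold is thus attained above the center of mass, at $\alpha\approx38.2^\circ$, and equals
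\[
\delta^*=\varphi^{-5/2}u_+\approx0.300\,u_+.
\]
For $u_+=4g$ this exceeds $g$. Such a point can follow references that include free fall exactly, with strictly positive thrust, in any wind with $\delta_w\le0.2g$, provided $\delta_r\le g$.

\section{Conclusion}\label{sec:conclusion}

For the rigid-body quadrotor with thrust limits, free heading, and no prescribed torque limit, exact finite-time tracking in bounded wind is possible when $\delta<\delta^*$ and impossible when $\delta>\delta^*$. The threshold is explicit, and it is positive exactly at the oblique points of the airframe. Below it, the point-mass model used in hierarchical designs holds exactly after one maneuver, with no smoothness or bandwidth condition on the outer loop. We have not settled the case $\delta=\delta^*>0$, the sharp threshold under a prescribed torque limit, or the effect of rotor dynamics.

\end{document}
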